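\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\CVaR}{CVaR}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Distribution-Free Learning of Ellipsoidal Operating Reserves in Convex Dispatch: A Sharp Threshold at the Harmonic Tail Mean}
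\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Operating reserves can be sized by learning a centered ellipsoid in $\R^d$ that minimizes robust dispatch cost and contains the forecast error with probability $1-\alpha$. This problem is nonconvex, and calibration certifies the coverage of a trained set but not its cost. This paper determines what cost can be guaranteed efficiently when the error distribution is arbitrary. The dispatch cost is assumed convex in the matrix factor of the ellipsoid, as it is in security-constrained economic dispatch with fixed exposures. The answer is given by the \emph{harmonic radius}, the harmonic mean of the worst $\alpha$-fraction of the scores, which lies between the quantile and the conditional value-at-risk. A multiplicative method with $O(d\eps^{-2}\log(2\kappa))$ dispatch solves meets the coverage target. Its cost is at most that of any ellipsoid sized at $1+\eps$ times its harmonic radius, among those with semi-axes in a given range of ratio $\kappa$. The harmonic radius is optimal for every positive score distribution: beating it on worst-case linear dispatch models takes exponentially many solves, and is NP-hard under the Unique Games Conjecture. Given a cost budget, an online version has the same guarantee on all sufficiently long error sequences, without exchangeability. For independent data and a $1-\eps$ slack in $\alpha$, the sample size needed is linear in $d$, although the ellipsoid has order $d^2$ parameters.
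\end{abstract}

\section{Introduction}
\label{sec:introduction}

System operators hold reserves against wind, solar, and load forecast errors. In robust security-constrained economic dispatch (SCED), an uncertainty set decides how much reserve is held and where. Two sets with the same coverage can have very different costs, so it is natural to choose the set with the dispatch cost in mind.

Shen, Chao, Lu, and Jaillet~\citep{shen2026} formalize this choice. They minimize the robust dispatch cost over ellipsoids subject to a coverage constraint, replace the radius by a quantile of the score, and train the shape with gradients built from SCED shadow prices. They prove coverage for any exchangeable data and consistency of the gradient estimate. Their results leave the economic question open: how does the cost of a learned ellipsoid compare with that of the best one, and what can an efficient method promise?

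This paper answers the second part of that question without assumptions on the error law. It turns out that no efficient method can come within a constant factor of the best ellipsoid sized by its quantile. An efficient method can, however, match the best ellipsoid sized by the harmonic mean of its upper tail scores, and this is the exact limit. The method expands the ellipsoid toward the errors it misses and contracts it along the directions that the dispatch prices.

\subsection{Literature Review}

Four lines of work bear on the results.

\emph{A) Learned Uncertainty Sets.}
Hong et al.~\citep{hong2021} separate shape learning from size calibration. Wang et al.~\citep{wang2023}, Chenreddy and Delage~\citep{chenreddy2024}, and Shen et al.~\citep{shen2026} train the shape for downstream cost by local gradient methods. Chen et al.~\citep{chen2026} bound the suboptimality of learned polyhedral sets. Their bound assumes a lower bound on score densities and includes the error made in solving a nonconvex training problem. That optimization error is the subject of this paper.

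\emph{B) Confidence Ellipsoids of Small Volume.}
The closest distribution-free result is due to Gao et al.~\citep{gao2025}. Against ellipsoids of condition number $\kappa$ and miscoverage $\beta$, they obtain miscoverage $O(\beta/\gamma)$ and lose a factor $(4\kappa)^{O(\gamma)}$ per dimension in volume, using order $d^2$ samples. They also give evidence that a dependence on $\kappa$ is necessary. Zhang~\citep{zhang2026} minimizes volume under a conditional value-at-risk (CVaR) constraint. Volume is not convex in the matrix factor. For costs that are, the factor obtained below depends on neither $\kappa$ nor $d$.

\emph{C) Approximation of Chance Constraints.}
CVaR~\citep{rockafellar2000} is the standard safe convex approximation~\citep{nemirovski2006}, and it can be tightened by alternating or rescaling schemes~\citep{jiang2022,chenjiang2026}. Xie and Ahmed~\citep{xie2020} obtain a bicriteria approximation for chance-constrained covering programs by scaling the solution of a convex relaxation. The factor $\alpha/(\alpha-\beta)$ in Corollary~\ref{cor:factors} is the ellipsoidal counterpart of theirs. Ellipsoids pose a further obstacle. The cost is convex in the factor $L$, whereas the quantity one wants to relax, the reciprocal score, is concave in $LL^\top$ and not in $L$.

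\emph{D) Multiplicative and Online Methods.}
Alternating between objective and constraint steps goes back to Polyak~\citep{polyak1967}, and mistake-driven multiplicative updates to Littlestone~\citep{littlestone1988}. Related matrix updates appear in ellipsoidal rounding~\citep{khachiyan1996} and metric learning~\citep{davis2007}. Gibbs and Cand\`es~\citep{gibbs2021} obtain long-run coverage on arbitrary sequences. Srinivas~\citep{srinivas2025} shows that, even for intervals, one cannot in general match both the coverage and the size of the best set in hindsight. The online result below takes the cost budget as an input.

To our knowledge, no earlier efficient method for cost-driven ellipsoid learning has a distribution-free and dimension-free approximation factor.

\subsection{Contribution and Organization}

\paragraph{Main contribution.} All results concern centered ellipsoids and costs that are convex in the factor. Comparison ellipsoids have semi-axes in a range of ratio $\kappa$.
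\begin{itemize}
\item \textbf{Global cost guarantee.} For every error law, $O(d\eps^{-2}\log(2\kappa))$ dispatch solves give an ellipsoid with the target coverage that is no more expensive than any comparison ellipsoid sized at $1+\eps$ times its harmonic radius (Theorem~\ref{thm:main}). The proof uses a nuclear-norm potential that controls cost and coverage together.

\item \textbf{Matching lower bounds.} For every positive score distribution, a smaller radius cannot be matched on worst-case linear dispatch models. This holds unconditionally when the model is accessed through subexponentially many solves. For explicit models the task is NP-hard under the Unique Games Conjecture (Theorem~\ref{thm:threshold}).

\item \textbf{Online and finite-sample guarantees.} Given budgets that a comparison ellipsoid meets, the guarantee extends to arbitrary sequences of errors and dispatch models (Theorem~\ref{thm:online}). For i.i.d.\ data and a $1-\eps$ slack in $\alpha$, $O(d\log(2\kappa)/(\alpha\eps^2))$ training samples suffice at constant confidence, and order $d/\alpha$ are necessary (Theorem~\ref{thm:sample} and Proposition~\ref{prop:sample-lower}).
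\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:formulation} defines the problem and the harmonic radius. Section~\ref{sec:method} analyzes the two update steps. Section~\ref{sec:algorithm} gives the algorithms and their guarantees, and Section~\ref{sec:lower} shows that the harmonic radius is optimal. Longer proofs are in the appendices.

\section{Distribution-Free Reserve-Learning Problem}
\label{sec:formulation}

This section specifies the dispatch cost, the information that one solve provides, and the benchmark for a learned set.

\subsection{Ellipsoids and the Dispatch Value Function}

For $L\in\R^{d\times d}$ let $\cU_L:=\{Lz:\norm{z}\le1\}$, where $\norm{\cdot}$ is the Euclidean norm. The radius is absorbed into $L$. For invertible $L$, the score is $s_L(u):=\norm{L^{-1}u}$, so that $\cU_L=\{s_L\le1\}$. We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}_F$ for the Frobenius inner product and norm, and $\norm{\cdot}_*$ for the sum of the singular values. Let $V(L)$ be the cost of a dispatch that is robust against $\cU_L$.

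\begin{assumption}[Convex Dispatch Cost]\label{asm:convex}
The function $V:\R^{d\times d}\to\R\cup\{+\infty\}$ is convex, and $V(LO)=V(L)$ for every orthogonal $O$.
\end{assumption}

The second condition says that $V$ depends only on the set $\cU_L$. The map $\rho\mapsto V(\rho L)$ is even and convex, hence nondecreasing on $[0,\infty)$. The main example is the robust SCED model of~\citep{shen2026}:
\begin{equation}\label{eq:sced}
V(L)=\inf\bigl\{f(x):\ x\in\cX,\ \ a_j(x)+\norm{L^\top w_j}\le b_j,\ \ j=1,\dots,m\bigr\}.
\end{equation}
Here $\cX$, $f$, and the $a_j$ are convex, $f$ is bounded below on $\cX$, and the exposures $w_j\neq0$ are fixed. The program is jointly convex in $(x,L)$, so Assumption~\ref{asm:convex} holds.

Two-stage models with right-hand-side uncertainty also qualify. Suppose an unrestricted linear recourse $y=Yu$ enters constraint $j$ as $c_j^\top y$. With $Z=YL$ as the decision variable, the margin becomes $\norm{L^\top w_j+Z^\top c_j}$, which is jointly convex in $(L,Z)$. With full recourse, $V(L)=\inf_x\sup_{\norm z\le1}\Phi(x,Lz)$, and the assumption holds if $\Phi$ is jointly convex and bounded below.

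\begin{definition}[Dispatch Solve]\label{def:solve}
A solve at an invertible $L$ returns $V(L)$ and a matrix $G\ne0$ such that $\ip{G}{L'-L}\le0$ whenever $V(L')<V(L)$.
\end{definition}

Such a $G$ always exists, because $\{V<V(L)\}$ is a convex set that excludes $L$. In~\eqref{eq:sced}, optimal multipliers $\mu_j$ give the envelope subgradient used in~\citep{shen2026},
\begin{equation}\label{eq:G}
G=\sum_j\mu_j\,\frac{w_jw_j^\top L}{\norm{L^\top w_j}}.
\end{equation}
If this vanishes, then $L$ minimizes $V$ and any nonzero matrix can be returned. If the dispatch is an infeasible linear program, Farkas multipliers take the place of the $\mu_j$.

\subsection{The Learning Problem and the Harmonic Radius}

Let $U\sim P$ be the forecast error and let $\alpha\in(0,1)$ be the allowed miscoverage. The learning problem is
\begin{equation}\label{eq:problem}
\boxed{\ \min_L\ V(L)\quad\text{s.t.}\quad p(L):=\Prob(U\notin\cU_L)\le\alpha.\ }
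\end{equation}
For a finite random variable $S\ge0$, let $Q_\beta(S):=\inf\{\rho\ge0:\Prob(S>\rho)\le\beta\}$. The smallest feasible radius for a shape $L$ is $Q_\alpha(s_L(U))$. The usual convex surrogate for $Q_\alpha(S)$ is $\CVaR_\alpha(S):=\alpha^{-1}\int_0^\alpha Q_\beta(S)\,d\beta$. We replace this arithmetic mean by a harmonic one.

\begin{definition}[Harmonic Radius]
With $1/0=\infty$ and $1/\infty=0$,
\[
H_\alpha(S):=\left(\frac1\alpha\int_0^\alpha\frac{d\beta}{Q_\beta(S)}\right)^{-1}.
\]
\end{definition}

The harmonic radius is finite, positively homogeneous, and monotone under stochastic dominance.

\begin{lemma}[Properties of the Harmonic Radius]\label{lem:H}
\leavevmode
\begin{enumerate}
\item[(a)] $Q_\alpha(S)\le H_\alpha(S)\le\CVaR_\alpha(S)$, and $H_\alpha(S)\le\frac{\alpha}{\alpha-\beta}Q_\beta(S)$ for $0\le\beta<\alpha$.
\item[(b)] $1/H_\alpha(S)=\sup_{\theta>0}\{\theta-\alpha^{-1}\E(\theta-1/S)_+\}$.
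\item[(c)] Every event $A$ with $\Prob(A)\ge\alpha$ satisfies $\E[1/S\mid A]\ge1/H_\alpha(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:supporting}. Part~(b) is the Rockafellar--Uryasev formula~\citep{rockafellar2000} for the lower tail of $1/S$.
\end{proof}

Fix $0<r\le R$ and put $\kappa:=R/r$. Let $\Theta$ be the set of matrices whose singular values lie in $[r,R]$. For $\eps\in(0,1]$, the benchmark cost and the step bound are
\begin{equation}\label{eq:benchmark}
J(\alpha,\eps):=\inf\bigl\{V(M):M\in\Theta,\ (1+\eps)H_\alpha(s_M(U))\le1\bigr\},
\qquad
K_\eps:=\frac{72\,d\log(2\kappa)}{\eps^2}.
\end{equation}
The set $\Theta$ restricts only the comparison ellipsoids, not the iterates. Since $\kappa$ enters $K_\eps$ through a logarithm, the range can be very wide.

\section{Multiplicative Updates and Their Potential}
\label{sec:method}

All algorithms in this paper are built from two steps. We first show that both steps can be compared with an unknown ellipsoid through one matrix. We then construct a potential that adds up these comparisons.

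\subsection{Deflation and Inflation}

Fix $\eta:=\eps/6$ and an invertible $L$. A \emph{deflation} uses the matrix $G$ from a solve at $L$:
\begin{equation}\label{eq:deflate}
W:=\frac{(L^\top GG^\top L)^{1/2}}{\norm{L^\top G}_*},\qquad L\leftarrow L(I+\eta W)^{-1/2}.
\end{equation}
An \emph{inflation} uses a probability measure $\nu$ on the complement of $\cU_L$:
\begin{equation}\label{eq:inflate}
v(u):=\frac{L^{-1}u}{s_L(u)},\qquad C:=\E_{u\sim\nu}\bigl[v(u)v(u)^\top\bigr],\qquad L\leftarrow L(I-\eta C)^{-1/2}.
\end{equation}
Both $W$ and $C$ are positive semidefinite with trace one, so $L$ stays invertible. For~\eqref{eq:G}, the matrix $L^\top G$ is already positive semidefinite, and $W$ is that matrix divided by its trace. Thus $W$ records where reserve is expensive. The matrix $C$ records the directions of the missed errors and ignores their magnitudes.

\begin{lemma}[Comparison]\label{lem:compare}
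Let $L$ and $M$ be invertible, and put $D:=(L^{-1}MM^\top L^{-\top})^{1/2}$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{asm:convex}, if $V(M)<V(L)$ then $\tr(WD)\le1$.
\item[(b)] For every $u\ne0$, $\ v(u)^\top D\,v(u)\ge s_L(u)/s_M(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the polar decomposition, $M=LDO$ for an orthogonal $O$.

(a) Write $L^\top G=gWO'$ with $g:=\norm{L^\top G}_*>0$ and $O'$ orthogonal. Then $V(LDO')=V(M)<V(L)$, so Definition~\ref{def:solve} gives
\[
g\tr(WD)=\ip{G}{LDO'}\le\ip{G}{L}=\tr(L^\top G)\le g.
\]

(b) Let $v=v(u)$, a unit vector. Then $s_M(u)=s_L(u)\norm{D^{-1}v}$. By Cauchy--Schwarz,
\[
1\le(v^\top Dv)(v^\top D^{-1}v)\le(v^\top Dv)\norm{D^{-1}v}.\qedhere
\]
\end{proof}

Part~(b) is the source of the harmonic mean. Each missed error contributes at least the reciprocal of its score under $M$, and an extreme outlier can at worst contribute nothing.

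\subsection{A Nuclear-Norm Potential}

The matrix $D$ changes with $L$, so Lemma~\ref{lem:compare} is not a subgradient inequality in fixed coordinates. Its conclusions can still be summed. Define
\[
\Psi_M(L):=\norm{L^{-1}M}_*-\log|\det(L^{-1}M)|-d=\tr D-\log\det D-d.
\]
This is the sum of $\sigma-1-\log\sigma$ over the eigenvalues $\sigma$ of $D$, so it is nonnegative.

\begin{lemma}[One-Step Inequality]\label{lem:step}
Let $A$ be symmetric with $\norm A_F\le1$, let $0<\eta\le1/2$, and put $L_+:=L(I+\eta A)^{-1/2}$. Then
\[
\Psi_M(L_+)\le\Psi_M(L)+\frac\eta2\bigl(\tr(AD)-\tr A+\eta\bigr).
\]
\end{lemma}

\begin{proof}
We have $L_+^{-1}M=(I+\eta A)^{1/2}DO$. Apply $\norm{XY}_*\le\frac12(\norm X_F^2+\norm Y_F^2)$ with $X=(I+\eta A)^{1/2}D^{1/2}$ and $Y=D^{1/2}O$. This gives
\[
\norm{L_+^{-1}M}_*\le\tr D+\tfrac\eta2\tr(AD).
\]
Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
\[
\log|\det(L_+^{-1}M)|=\log\det D+\tfrac12\log\det(I+\eta A)\ge\log\det D+\tfrac\eta2\tr A-\tfrac{\eta^2}2.
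\]
Subtracting the second inequality from the first proves the claim.
\end{proof}

\begin{proposition}[Step Bound]\label{prop:steps}
Let $M\in\Theta$. Starting from $L=RI$, perform $N^-$ deflations and $N^+$ inflations in any order. Suppose that each deflation uses a cost $V$, possibly different each time, that satisfies Assumption~\ref{asm:convex} and $V(M)<V(L)$. Let $\nu_i$ be the measure of the $i$th inflation and put $h_i:=\E_{u\sim\nu_i}[1/s_M(u)]$.
\begin{enumerate}
\item[(a)] If $\sum_ih_i\ge(1+\eps)N^+$, then $N^-+N^+\le K_\eps$.
\item[(b)] In all cases, $N^-\le4N^++K_\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $c\in[1/2,1]$ use the potential $\Psi_{cM}$, which replaces $D$ by $cD$. The singular values of $cM/R$ lie in $[1/(2\kappa),1]$, so $\Psi_{cM}(RI)\le d\log(2\kappa)$.

A deflation has $A=W$, and $\tr(WD)\le1$ by Lemma~\ref{lem:compare}(a). The $i$th inflation has $A=-C$, and $\tr(CD)\ge h_i$ by Lemma~\ref{lem:compare}(b), because $s_L>1$ holds $\nu_i$-almost surely. Summing Lemma~\ref{lem:step} over all steps and using $\Psi_{cM}\ge0$ yields
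\begin{equation}\label{eq:master}
(1-c-\eta)N^-+\sum_{i=1}^{N^+}(ch_i-1-\eta)\le\frac{2d\log(2\kappa)}\eta=\frac\eps6K_\eps.
\end{equation}
For (a), take $c=2/(2+\eps)$. Then $1-c=c(1+\eps)-1=\eps/(2+\eps)\ge\eps/3$, so the left side is at least $\frac\eps6(N^-+N^+)$. For (b), take $c=1/2$. Since $h_i\ge0$ and $\eta\le1/6$, the left side is at least $\frac13N^--\frac76N^+$.
\end{proof}

\section{Training Procedure}
\label{sec:algorithm}

This section applies Proposition~\ref{prop:steps} to a given distribution, to an arbitrary sequence, and to an i.i.d.\ sample.

\subsection{Static Training and the Main Cost Guarantee}

Algorithm~\ref{alg:static} inflates when coverage is short and deflates otherwise. If $P$ is supported on $n$ points, an iteration needs at most one solve and $O(nd^2+d^3)$ further operations, counting a matrix square root as $O(d^3)$.

\begin{algorithm}[ht]
\caption{Static Reserve Learning by Inflation and Deflation}
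\label{alg:static}
\begin{algorithmic}[1]
\REQUIRE Law $P$, level $\alpha$, accuracy $\eps$, range $[r,R]$
\STATE $L\leftarrow RI$
\FOR{$k=0,1,\dots,\lfloor K_\eps\rfloor$}
\IF{$p(L)>\alpha$}
\STATE Inflate by~\eqref{eq:inflate}, with $\nu$ the law of $U$ given $U\notin\cU_L$
\ELSE
\STATE Solve the dispatch at $L$, record $(L,V(L))$, and deflate by~\eqref{eq:deflate}
\ENDIF
\ENDFOR
\ENSURE The cheapest recorded matrix $\hat L$, or $Q_\alpha(\norm U)I$ if none was recorded
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Distribution-Free Cost Guarantee]\label{thm:main}
Under Assumption~\ref{asm:convex}, for every law $P$ on $\R^d$ and every $\eps\in(0,1]$, Algorithm~\ref{alg:static} makes at most $K_\eps+1$ solves and returns $\hat L$ with
\[
p(\hat L)\le\alpha\qquad\text{and}\qquad V(\hat L)\le J(\alpha,\eps).
\]
\end{theorem}

\begin{proof}
Coverage holds by construction. Let $M$ be feasible in~\eqref{eq:benchmark}, and suppose that no recorded matrix costs at most $V(M)$. Then every deflation has $V(M)<V(L)$. Every inflation conditions on an event of probability greater than $\alpha$, so $h_i\ge1+\eps$ by Lemma~\ref{lem:H}(c). Proposition~\ref{prop:steps}(a) bounds the number of steps by $K_\eps$. The algorithm takes $\lfloor K_\eps\rfloor+1$ steps, a contradiction.
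\end{proof}

\begin{corollary}[Approximation Factors]\label{cor:factors}
In the setting of Theorem~\ref{thm:main}, let $M$ be invertible and suppose $(1+\eps)\lambda M\in\Theta$. Then $V(\hat L)\le V((1+\eps)\lambda M)$ in each of the following cases.
\begin{enumerate}
\item[(a)] $p(M)\le\beta<\alpha$ and $\lambda=\alpha/(\alpha-\beta)$.
\item[(b)] For some $k>0$, $\Prob(s_M(U)>x)\le\alpha x^{-k}$ for all $x\ge1$, and $\lambda=1+1/k$.
\item[(c)] $\lambda=\CVaR_\alpha(s_M(U))$.
\end{enumerate}
\end{corollary}

\begin{proof}
It suffices to show $H_\alpha(s_M(U))\le\lambda$. For (a) and (c) this is Lemma~\ref{lem:H}(a). For (b), $Q_\beta\le(\alpha/\beta)^{1/k}$ when $\beta\le\alpha$, so $1/H_\alpha\ge\int_0^1t^{1/k}dt=k/(k+1)$.
\end{proof}

When $V$ is positively homogeneous, these are cost ratios of $(1+\eps)\lambda$. For example, the learned $95\%$ ellipsoid costs at most $1.25(1+\eps)$ times as much as any $99\%$ ellipsoid in the range, in every dimension and for every law. Part~(b) compares sets at the same coverage level and restricts only the tail of one scalar score. For $k=1$ it gives $\lambda=2$, even when CVaR is infinite.

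\subsection{Online Training without Exchangeability}

Forecast errors are serially dependent, and loads and offers change every hour. Algorithm~\ref{alg:online} receives a dispatch model $V_t$ and a budget $B_t\in\R$ in hour $t$. It deploys an ellipsoid before seeing the error $u_t$.

\begin{algorithm}[ht]
\caption{Online Reserve Learning under Cost Budgets}
\label{alg:online}
\begin{algorithmic}[1]
\REQUIRE Accuracy $\eps$, upper range $R$
\STATE $L\leftarrow RI$
\FOR{$t=1,\dots,T$}
\STATE While $V_t(L)>B_t$, deflate by~\eqref{eq:deflate} using a solve of $V_t$
\STATE Deploy $L_t:=L$ and observe $u_t$
\STATE If $u_t\notin\cU_{L_t}$, inflate by~\eqref{eq:inflate} with $\nu$ the point mass at $u_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\hat H_\alpha(M)$ be the harmonic radius of the empirical distribution of $s_M(u_1),\dots,s_M(u_T)$.

\begin{theorem}[Arbitrary Sequences]\label{thm:online}
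Let $\eps\in(0,1]$, let each $V_t$ satisfy Assumption~\ref{asm:convex}, and let $u_1,\dots,u_T$ be arbitrary. Suppose some $M\in\Theta$ has $V_t(M)\le B_t$ for all $t$. Then Algorithm~\ref{alg:online} makes at most $4T+K_\eps$ deflations and satisfies $V_t(L_t)\le B_t$ in every hour. For every $\alpha$ with $(1+\eps)\hat H_\alpha(M)\le1$,
\[
\#\{t:u_t\notin\cU_{L_t}\}\le\max\{\alpha T,\,K_\eps\}.
\]
\end{theorem}

\begin{proof}
Every deflation has $V_t(M)\le B_t<V_t(L)$, and there are at most $T$ inflations. Proposition~\ref{prop:steps}(b), applied to each initial segment of the run, bounds the deflations and shows that every loop ends. The number of misses is $N^+$. If $N^+\ge\alpha T$, then Lemma~\ref{lem:H}(c) for a uniformly random hour gives $\sum_ih_i\ge(1+\eps)N^+$. Hence $N^+\le K_\eps$ by Proposition~\ref{prop:steps}(a).
\end{proof}

Once $T\ge K_\eps/\alpha$, the realized coverage is therefore at least $1-\alpha$. The algorithm does not use $\alpha$, so this holds for the best level that the budgets allow in hindsight. A fixed contextual encoder with invertible outputs $E_t$ is also covered: use the cost $V_t(E_tL)$ and the error $E_t^{-1}u_t$.

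\subsection{Conformal Calibration with Linearly Many Samples}

Now let $P$ be unknown and the data i.i.d. We combine an online-to-batch conversion in the style of~\citep{littlestone1989} with the data split of~\citep{shen2026}. Fix a finite grid $\cB\subset\R$ of budgets.
\begin{enumerate}
\item \textbf{Train.} For each $B\in\cB$, run Algorithm~\ref{alg:online} on the training sample with accuracy $\eps/2$, $V_t=V$, and $B_t=B$. Stop a run if it exceeds $4n_{\rm train}+K_{\eps/2}$ deflations.
\item \textbf{Tune.} Among all deployed matrices that miss at most a fraction $(1-2\eps/5)\alpha$ of the tuning sample, let $\hat L$ be the cheapest. If there is none, take $\hat L=I$.
\item \textbf{Calibrate.} Let $\hat\rho$ be the $\lceil(n_{\rm cal}+1)(1-\alpha)\rceil$th smallest calibration score under $\hat L$. Return $\hat\rho\hat L$.
\end{enumerate}

\begin{theorem}[Finite-Sample Coverage and Cost]\label{thm:sample}
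There is an absolute constant $C_0$ with the following property. Let Assumption~\ref{asm:convex} hold, let $\eps,\delta\in(0,1/2]$, and let $B^*\in\cB$ satisfy $B^*>J((1-\eps)\alpha,\eps)$. Suppose all samples are i.i.d.\ from $P$ and
\[
n_{\rm train}\ge C_0\frac{d\log(2\kappa)+\log(1/\delta)}{\alpha\eps^2},\quad
n_{\rm tune}\ge C_0\frac{\log(n_{\rm train}|\cB|/\delta)}{\alpha\eps^2},\quad
n_{\rm cal}\ge C_0\frac{\log(1/\delta)}{\alpha\eps^2}.
\]
Then $\Prob(U_{\rm new}\in\cU_{\hat\rho\hat L})\ge1-\alpha$, and $V(\hat\rho\hat L)\le B^*$ with probability at least $1-\delta$.
\end{theorem}

\begin{proposition}[Necessity of $d/\alpha$ Samples]\label{prop:sample-lower}
Let $d$ be even, $\alpha\le1/4$, $\eps\le1/2$, and $[r,R]=[1/4,2]$. There is a model~\eqref{eq:sced} and a family of laws with $J((1-\eps)\alpha,\eps)\le7/4$ such that the following holds. Any procedure that, for each of these laws, has marginal coverage at least $1-\alpha$ and cost below $2$ with probability at least $9/10$ uses more than $d/(32\alpha)$ samples.
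\end{proposition}

Both proofs are in Appendix~\ref{app:statistical}. The sample bound requires no density or moments of $U$, and it does not depend on the number of dispatch constraints.

\section{Optimality of the Harmonic Radius}
\label{sec:lower}

Suppose a learner is told that some shape of unit cost has scores no worse than a given random variable $S$. If the cost is homogeneous, the optimum of~\eqref{eq:problem} is then at most $Q_\alpha(S)$. This section shows that the cost one can find efficiently is exactly $H_\alpha(S)$.

\begin{definition}[$S$-Instance]
An $S$-instance with range $[r_0,R_0]$ consists of a finitely supported law $P$ and a positively homogeneous cost $V$ given by a linear program~\eqref{eq:sced}. It must admit a matrix $M$, not revealed to the learner, with singular values in $[r_0,R_0]$ and
\[
V(M)\le1,\qquad\Prob(s_M(U)>x)\le\Prob(S>x)\quad\text{for all }x\ge0.
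\]
To \emph{achieve $\lambda$} is to return $L$ with $p(L)\le\alpha$ and $V(L)<\lambda$.
\end{definition}

\begin{theorem}[Sharp Threshold]\label{thm:threshold}
Fix $\alpha\in(0,1)$, $\lambda>0$, and any random variable $S$ with values in $(0,\infty)$.
\begin{enumerate}
\item[(a)] If $\lambda>H_\alpha(S)$, Algorithm~\ref{alg:static} achieves $\lambda$ on every $S$-instance with $O(d\log(2R_0/r_0))$ solves. The implied constant depends only on $\lambda/H_\alpha(S)$.
\item[(b)] If $\lambda<H_\alpha(S)$, there are constants $c,r_0,R_0>0$ such that the following holds for infinitely many $d$. Consider any randomized algorithm that knows $P$ and accesses $V$ through at most $e^{cd}$ solves. On some $S$-instance, with solves that return exact values and optimal multipliers, it achieves $\lambda$ with probability at most $2e^{-cd}$.
\item[(c)] If $\lambda<H_\alpha(S)$ and the Unique Games Conjecture holds, then achieving $\lambda$ on explicitly given $S$-instances is NP-hard, even for a fixed range.
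\end{enumerate}
\end{theorem}

\begin{proof}
For (a), choose $\eps\in(0,1]$ with $\lambda':=(1+\eps)H_\alpha(S)<\lambda$, and take $[r,R]=[\lambda'r_0,\lambda'R_0]$. Then $\lambda'M$ is feasible in~\eqref{eq:benchmark} and costs at most $\lambda'$, so Theorem~\ref{thm:main} applies. For (b) and (c), see Appendix~\ref{app:lower}. The instances there hide a coloring of the zones, with one color for each slice of the tail of $S$.
\end{proof}

Take $S=\Gamma$ with probability $\beta<\alpha$ and $S=1$ otherwise. As $\Gamma\to\infty$, $H_\alpha(S)$ tends to $\alpha/(\alpha-\beta)$, so the factor in Corollary~\ref{cor:factors}(a) is optimal. Letting $\beta\uparrow\alpha$ shows that, in the senses of (b) and (c), problem~\eqref{eq:problem} has no efficient constant-factor approximation. A proof of the Unique Games Conjecture has been announced~\citep{openai2026}; we keep it as a hypothesis.

\section{Discussion}
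\label{sec:discussion}

\subsection{Practical and Computational Implications}

A two-zone example shows what the guarantee prevents. Let $\alpha\le1/2$, $\Gamma\ge2$, and $V(L)=\norm{L^\top e_1}+\norm{L^\top e_2}$. Let $U$ equal $e_1$ with probability $\alpha/2$, $\Gamma e_2$ with probability $2\alpha/3$, and $0$ otherwise. At its quantile radius, the shape $\diag(1,x)$ costs $\min\{1+x,\ \Gamma(1+1/x)\}$, whose infimum is $1$.

The second-moment shape has $x=\Gamma\sqrt{4/3}$. From there, descent in $x$ moves toward infinity and the cost stays above $\Gamma$. Training with the CVaR radius minimizes $(1+x)\max\{\frac13+\frac{2\Gamma}{3x},\frac12+\frac{\Gamma}{2x}\}$ and selects $x=\sqrt{2\Gamma}$. That shape costs $1+\sqrt{2\Gamma}$ even after recalibration to the quantile. Algorithm~\ref{alg:static} with $[r,R]=[\eps,6]$ costs at most $3+4\eps$ for every $\Gamma$, by comparison with $M=\diag(3+3\eps,\eps)$.

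\subsection{Limitations and Extensions}

\textbf{Scope of the Model.} The ellipsoids have a fixed center. Assumption~\ref{asm:convex} can fail when exposures depend on the decision or when recourse policies obey causality constraints. Training the weights of a contextual encoder is not covered.

\textbf{Scope of the Lower Bound.} The hard instances use a cost that is a maximum over many groups of zones. Special costs, such as separable linear reserve prices, or special error laws may allow a smaller radius.

\textbf{Computation.} The upper bounds count exact solves and real arithmetic operations. The constants are not optimized, and no numerical study is reported.

\section{Conclusion}

For convex dispatch costs and arbitrary forecast errors, the harmonic mean of the tail scores marks the limit of efficient reserve learning with centered ellipsoids. Two multiplicative steps reach it to any fixed accuracy, with a number of solves and samples that is linear in the dimension for a fixed axis range. Given a budget, they do so without exchangeability. In the worst case, going below it takes exponentially many solves.

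\begin{thebibliography}{99}
\small

\bibitem{bansal2010} N.~Bansal and S.~Khot. Inapproximability of hypergraph vertex cover and applications to scheduling problems. \emph{ICALP}, 2010.

\bibitem{chenjiang2026} R.~Chen and N.~Jiang. Tightening CVaR approximations via scenario-wise scaling for chance-constrained programming. arXiv:2603.27957, 2026.

\bibitem{chen2026} S.~Chen, W.~Zhou, and S.~Zhu. Learning polyhedral conformal sets for robust optimization. arXiv:2605.08506, 2026.

\bibitem{chenreddy2024} A.~Chenreddy and E.~Delage. End-to-end conditional robust optimization. \emph{UAI}, 2024.

\bibitem{davis2007} J.~Davis, B.~Kulis, P.~Jain, S.~Sra, and I.~Dhillon. Information-theoretic metric learning. \emph{ICML}, 2007.

\bibitem{gao2025} C.~Gao, L.~Shan, V.~Srinivas, and A.~Vijayaraghavan. Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875, 2025.

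\bibitem{gibbs2021} I.~Gibbs and E.~Cand\`es. Adaptive conformal inference under distribution shift. \emph{NeurIPS}, 2021.

\bibitem{hoeffding1963} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.

\bibitem{hong2021} L.~J. Hong, Z.~Huang, and H.~Lam. Learning-based robust optimization: Procedures and statistical guarantees. \emph{Management Science}, 67, 2021.

\bibitem{jiang2022} N.~Jiang and W.~Xie. ALSO-X and ALSO-X+: Better convex approximations for chance constrained programs. \emph{Operations Research}, 70, 2022.

\bibitem{khachiyan1996} L.~Khachiyan. Rounding of polytopes in the real number model of computation. \emph{Mathematics of Operations Research}, 21, 1996.

\bibitem{littlestone1988} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.

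\bibitem{littlestone1989} N.~Littlestone. From on-line to batch learning. \emph{COLT}, 1989.

\bibitem{nemirovski2006} A.~Nemirovski and A.~Shapiro. Convex approximations of chance constrained programs. \emph{SIAM Journal on Optimization}, 17, 2006.

\bibitem{openai2026} OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

\bibitem{polyak1967} B.~Polyak. A general method of solving extremum problems. \emph{Soviet Mathematics Doklady}, 8, 1967.

\bibitem{rockafellar2000} R.~T. Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2, 2000.

\bibitem{shen2026} O.~Shen, H.~Chao, H.~Lu, and P.~Jaillet. End-to-end learning of correlated operating reserve requirements in security-constrained economic dispatch. arXiv:2604.05167, 2026.

\bibitem{srinivas2025} V.~Srinivas. Online conformal prediction with efficiency guarantees. arXiv:2507.02496, 2025.

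\bibitem{svitkina2011} Z.~Svitkina and L.~Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. \emph{SIAM Journal on Computing}, 40, 2011.

\bibitem{vovk2005} V.~Vovk, A.~Gammerman, and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem{wang2023} I.~Wang, C.~Becker, B.~Van Parys, and B.~Stellato. Learning decision-focused uncertainty sets in robust optimization. arXiv:2305.19225, 2023.

\bibitem{xie2020} W.~Xie and S.~Ahmed. Bicriteria approximation of chance-constrained covering problems. \emph{Operations Research}, 68, 2020.

\bibitem{zhang2026} X.~Zhang. Tail-aware geometry learning for conformal ellipsoids. arXiv:2609.27221, 2026.

\end{thebibliography}

\appendix

\section{Properties of the Harmonic Radius}
\label{app:supporting}

\begin{proof}[Proof of Lemma~\ref{lem:H}]
The function $x(\beta):=1/Q_\beta(S)\in(0,\infty]$ is nondecreasing on $(0,1)$. For uniform $\beta$ it has the law of $1/S$.

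(a) The bound $x\le x(\alpha)$ on $(0,\alpha)$ gives the first inequality. Jensen's inequality gives the second. The third follows from $\int_0^\alpha x\ge(\alpha-\beta)/Q_\beta(S)$.

(b) For every $\theta>0$,
\[
\theta-\frac1\alpha\int_0^1(\theta-x)_+\ \le\ \theta-\frac1\alpha\int_0^\alpha(\theta-x)_+\ =\ \frac1\alpha\int_0^\alpha\min\{\theta,x\}\ \le\ \frac1{H_\alpha(S)}.
\]
If $x(\alpha)<\infty$, both inequalities are equalities at $\theta=x(\alpha)$. Otherwise the first is an equality for every $\theta$, and the second becomes tight as $\theta\to\infty$ by monotone convergence.

(c) Since $1/S\ge\theta-(\theta-1/S)_+$ and $\Prob(A)\ge\alpha$, we have $\E[1/S\mid A]\ge\theta-\alpha^{-1}\E(\theta-1/S)_+$. Take the supremum over $\theta$ and apply (b).
\end{proof}

\section{Proofs of Statistical Results}
\label{app:statistical}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
The matrix $\hat L$ is independent of the calibration sample, and for large $C_0$ the rank that defines $\hat\rho$ is at most $n_{\rm cal}$. Coverage is therefore the standard split-conformal guarantee~\citep{vovk2005}.

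For the cost, put $\alpha_k:=\alpha(1-\eps+k\eps/5)$ for $k=0,\dots,5$. These levels lie in $[\alpha/2,\alpha]$ and are spaced by $\alpha\eps/5$. The tuning threshold is $\alpha_3$. If $Y_1,\dots,Y_n\in[0,1]$ are i.i.d.\ with mean at most $\alpha$, their variance is at most $\alpha$. Bernstein's inequality then gives
\begin{equation}\label{eq:bernstein}
\Prob\bigl(|\bar Y-\E Y_1|>\alpha\eps/11\bigr)\le2\exp(-c_0n\alpha\eps^2)
\end{equation}
for an absolute $c_0>0$. Choose $M\in\Theta$ with $V(M)\le B^*$ and $1/H_{\alpha_0}(s_M(U))\ge1+\eps$. By Theorem~\ref{thm:online}, the run with budget $B^*$ is never stopped. Let $N$ be its number of misses and write $n=n_{\rm train}$. For large $C_0$, each step below adds at most $\delta/4$ to the failure probability.

\textbf{Step 1 (Few training misses).}
Let $m_1:=1+3\eps/4\le11/8$ and $m_2:=1+\eps/2$. By Lemma~\ref{lem:H}(b), some $\theta$ satisfies $\theta-\alpha_0^{-1}\E(\theta-1/s_M(U))_+\ge m_1$. Put
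\[
z:=m_1/\theta\in(0,1],\qquad Y:=\theta^{-1}\bigl(\theta-1/s_M(U)\bigr)_+\in[0,1].
\]
Then $\E Y\le\alpha_0(1-z)$, and
\[
\alpha_1\Bigl(1-\frac{m_2}\theta\Bigr)-\alpha_0(1-z)=\frac{\alpha\eps}5(1-z)+\frac{\alpha_1\eps}{4m_1}z\ge\frac{\alpha\eps}{11}.
\]
By~\eqref{eq:bernstein}, the training average satisfies $\bar Y\le\alpha_1(1-m_2/\theta)$ outside a failure event. Lemma~\ref{lem:H}(b) for the empirical law then gives $1/\hat H_{\alpha_1}(M)\ge\theta-\theta\bar Y/\alpha_1\ge1+\eps/2$. Theorem~\ref{thm:online} yields $N\le\max\{\alpha_1n,K_{\eps/2}\}=\alpha_1n$.

\textbf{Step 2 (One iterate has good coverage).}
Given the past, round $t$ is a miss with probability $p_t:=p(L_t)$. For $\xi>0$, the inequality $1-p_t(1-e^{-\xi})\le\exp(-p_t(1-e^{-\xi}))$ and iterated conditioning give
\[
\E\exp\Bigl((1-e^{-\xi})\sum_tp_t-\xi N\Bigr)\le1.
\]
Take $\xi=\eps/5$. If $N\le\alpha_1n$ and every $p_t>\alpha_2$, the exponent is at least $n((\xi-\xi^2/2)\alpha_2-\xi\alpha_1)\ge n\alpha\eps^2/50$. By Markov's inequality this event has probability at most $\exp(-n\alpha\eps^2/50)$. Outside the failure events, some $L_t$ thus has $p(L_t)\le\alpha_2$ and $V(L_t)\le B^*$.

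\textbf{Step 3 (Tuning).}
Condition on the training sample, which fixes at most $n|\cB|$ candidates. By~\eqref{eq:bernstein} and a union bound, every candidate with $p\le\alpha_2$ passes the tuning test and every candidate with $p>\alpha_4$ fails it. For the latter, note that the miss count stochastically dominates a binomial with parameter $\alpha_4$. Hence $V(\hat L)\le B^*$ and $p(\hat L)\le\alpha_4$.

\textbf{Step 4 (Calibration).}
By~\eqref{eq:bernstein}, at most $n_{\rm cal}(\alpha_4+\alpha\eps/11)\le n_{\rm cal}\alpha-2$ calibration scores exceed $1$. At least $n_{\rm cal}(1-\alpha)+2\ge\lceil(n_{\rm cal}+1)(1-\alpha)\rceil$ scores are then at most $1$. Hence $\hat\rho\le1$ and $V(\hat\rho\hat L)\le V(\hat L)\le B^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sample-lower}]
Split the coordinates into $d/2$ pairs. Let $V(L)$ be the maximum of $\norm{L^\top e_i}+\norm{L^\top e_j}$ over the pairs $\{i,j\}$. Select one index from each pair. Let $U=e_i$ with probability $8\alpha/d$ for each selected $i$, and $U=0$ otherwise. The diagonal matrix with entries $3/2$ at selected indices and $1/4$ elsewhere costs $7/4$. Its scores are at most $2/3$ almost surely, so $J((1-\eps)\alpha,\eps)\le7/4$.

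Make the selections independently and uniformly, and suppose $n\le d/(32\alpha)$. The event $U_{\rm new}\ne0$ has probability $4\alpha$. Given this event, the pair of $U_{\rm new}$ is absent from the sample with probability at least $1-8\alpha n/d\ge3/4$. In that case the selected index of the pair is uniform given the sample. Since $e_i\in\cU_L$ implies $\norm{L^\top e_i}\ge1$, an output of cost below $2$ omits at least one basis vector of every pair. The miss probability, averaged over the selections, is therefore at least $4\alpha\cdot\frac12(\frac34-\frac1{10})>\alpha$. This contradicts marginal coverage.
\end{proof}

\section{Proofs of the Computational Lower Bounds}
\label{app:lower}

Part~(b) of Theorem~\ref{thm:threshold} uses a hidden random structure, as in oracle lower bounds for submodular problems~\citep{svitkina2011}. Part~(c) uses the following result.

\begin{theorem}[Bansal and Khot~\citep{bansal2010}]\label{thm:BK}
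Assume the Unique Games Conjecture. For every integer $q\ge2$ and all $\eps',\gamma>0$, it is NP-hard to distinguish the following cases for a $q$-uniform hypergraph on $d$ vertices.
\begin{itemize}
\item \emph{Yes:} There are disjoint vertex sets $I_1,\dots,I_q$, each of size at least $(1-\eps')d/q$, such that no edge has two vertices in the same $I_k$.
\item \emph{No:} Every set of at least $\gamma d$ vertices contains an edge.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b) and (c)]
Increasing $\lambda$ makes the task easier, so we may assume that $\lambda<H_\alpha(S)$ is rational.

\textbf{Step 1 (Slicing the tail).}
For a large integer $q$, pick a rational $\alpha'\in(\alpha,\alpha+1/q)$ and put
\[
\sigma_k:=Q_{(k+1)\alpha'/q}(S),\qquad k=1,\dots,q.
\]
Then $\infty>\sigma_1\ge\dots\ge\sigma_q>0$. The function $\beta\mapsto1/Q_\beta(S)$ is monotone and bounded on $(0,(1+\alpha)/2]$. The Riemann sums $q^{-1}\sum_k1/\sigma_k$ therefore tend to $1/H_\alpha(S)$ as $q\to\infty$. Fix $q$ such that
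\[
\zeta:=\frac1\lambda-\frac1q\sum_{k=1}^q\frac1{\sigma_k}>0.
\]
Put $\gamma:=1-\alpha/\alpha'$, $r_0:=1/\sigma_1$, and $R_0:=1/\sigma_q$.

\textbf{Step 2 (The instances).}
Let $U=e_i$ with probability $\alpha'/d$ for each $i\le d$, and $U=0$ otherwise. For a nonempty family $\cF$ of nonempty subsets of $\{1,\dots,d\}$, define
\[
V_\cF(L):=\lambda\max_{F\in\cF}\frac1{|F|}\sum_{i\in F}\norm{L^\top e_i}.
\]
This is a homogeneous linear model~\eqref{eq:sced}: minimize $t$ over $x\ge0$ subject to $x_i\ge\norm{L^\top e_i}$ for all $i$ and $t\ge\lambda|F|^{-1}\sum_{i\in F}x_i$ for all $F\in\cF$.

If $p(L)\le\alpha$, the set $I(L):=\{i:e_i\in\cU_L\}$ has at least $\gamma d$ elements. Each of them has $\norm{L^\top e_i}\ge1$. Hence
\begin{equation}\label{eq:sound}
V_\cF(L)\ge\lambda\quad\text{whenever $I(L)$ contains a member of $\cF$.}
\end{equation}

Next, suppose that a coloring $\chi:\{1,\dots,d\}\to\{1,\dots,q\}$ satisfies
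\begin{equation}\label{eq:color}
\#\{i:\chi(i)\le k\}\le\frac{(k+1)d}q\ \ \text{for all }k,
\qquad
\frac1{|F|}\sum_{i\in F}\frac1{\sigma_{\chi(i)}}\le\frac1\lambda\ \ \text{for all }F\in\cF.
\end{equation}
We claim that $(P,V_\cF)$ is then an $S$-instance, with $M=\diag(1/\sigma_{\chi(i)})$. The second condition gives $V_\cF(M)\le1$. For $x\ge\sigma_1$ no score exceeds $x$. For $0\le x<\sigma_1$, let $k$ be the largest index with $\sigma_k>x$. The first condition and the definition of $\sigma_k$ give $\Prob(s_M(U)>x)\le(k+1)\alpha'/q<\Prob(S>x)$, which proves the claim.

\textbf{Step 3 (Proof of (b)).}
Let $d$ be a multiple of $q$, and let $\chi$ be a uniformly random coloring with classes of equal size. Put $\ell:=\lceil\gamma d\rceil$. Let $\cF_0$ consist of all $\ell$-subsets, and let $\cF_\chi$ consist of those satisfying the second inequality in~\eqref{eq:color}. The family $\cF_\chi$ is nonempty by averaging, so $(P,V_{\cF_\chi})$ is an $S$-instance.

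The values $1/\sigma_{\chi(i)}$ lie in $[0,1/\sigma_q]$ and have mean $1/\lambda-\zeta$. Hoeffding's inequality for sampling without replacement~\citep{hoeffding1963} gives, for each fixed $F\in\cF_0$,
\[
\Prob(F\notin\cF_\chi)\le\exp(-2\ell\zeta^2\sigma_q^2)\le e^{-2cd},\qquad c:=\gamma\zeta^2\sigma_q^2.
\]
Let a solve of $V_\cF$ return the optimal value and the optimal multipliers $\mu=(\lambda/\ell)\mathbf 1_F$, where $F$ is the lexicographically first maximizer in $\cF$.

Fix the algorithm's random seed and run it against $V_{\cF_0}$, for at most $e^{cd}$ solves. Its queries and its output are at most $e^{cd}+1$ matrices that do not depend on $\chi$. With probability at least $1-2e^{-cd}$, the first maximizer in $\cF_0$ for each of these matrices belongs to $\cF_\chi$. On that event the run against $V_{\cF_\chi}$ is identical, and its output $L$ has $V_{\cF_\chi}(L)=V_{\cF_0}(L)$. If $p(L)\le\alpha$, then $|I(L)|\ge\ell$, and this cost is at least $\lambda$ by~\eqref{eq:sound}. Averaging over the seed shows that, for some $\chi$, the algorithm achieves $\lambda$ with probability at most $2e^{-cd}$.

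\textbf{Step 4 (Proof of (c)).}
Apply Theorem~\ref{thm:BK} with the chosen $q$ and $\gamma$ and with $\eps'=1/q$. Let $\cF$ be the edge set, which we may assume is nonempty. The instance $(P,V_\cF)$ has polynomial size.

In the Yes case, give $I_k$ color $k$ and give all remaining vertices color $1$. At least $(q-k)(1-1/q)d/q$ vertices have a color above $k$, which implies the first condition in~\eqref{eq:color}. Each edge has $q$ vertices and meets each $I_k$ at most once. Its remaining vertices carry the smallest value $1/\sigma_1$. Its average is therefore at most $q^{-1}\sum_k1/\sigma_k<1/\lambda$, which is the second condition. So $(P,V_\cF)$ is an $S$-instance. By~\eqref{eq:sound}, any $L$ that achieves $\lambda$ yields a set $I(L)$ of at least $\gamma d$ vertices containing no edge.

In the No case there is no such set. For a rational output $L$, the set $I(L)$ can be computed and checked in polynomial time. A polynomial-time algorithm that achieves $\lambda$ on all $S$-instances would therefore distinguish the two cases.
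\end{proof}

\end{document}
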